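# Tight worst-case envy of strategyproof matching with no vacant college under hereditary constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much justified envy a strategyproof mechanism must tolerate when $n$ students are matched to $m$ colleges under hereditary distributional constraints. Cho et al. (AAMAS 2024) proved that some envy is unavoidable under a very weak efficiency requirement, the *no vacant college* property. They asked whether stronger efficiency becomes possible if each student may envy a fixed number $k$ of peers (EF-$k$).

Our first contribution is a negative answer with the best possible bound. With $2n$ colleges and overlapping regional quotas, strategyproofness and no vacant college are incompatible with EF-$k$ for every $k<n-1$.

Our second contribution goes beyond EF-$k$. For each $n$, we construct one market in which every strategyproof mechanism with no vacant college, even a randomized one, orders the students so that each has justified envy toward all her predecessors. This market has $O(n!)$ colleges, and $O(n^3)$ colleges suffice for deterministic mechanisms. Within this class of mechanisms, serial dictatorship therefore minimizes the worst-case value of every monotone, anonymous measure of the envy graph.

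Finally, we bound the best attainable $k$ for every $m\ge4$. It is $\min\{n,m\}-O(\sqrt{\min\{n,m\}})$ for no vacant college, and $n-\Theta(1+n/m)$ for every property from weak nonwastefulness to Pareto efficiency.

## 1 Introduction

Many matching markets restrict how students may be distributed over colleges. If each college simply has a maximum quota, Deferred Acceptance [5] is strategyproof for students, wastes no seat, and is fair, i.e., it creates no justified envy. A generalization remains strategyproof, fair, and weakly nonwasteful under hereditary M$^\natural$-convex constraints [10, 11]. However, this structure can be lost as soon as two regional quotas overlap. One is then left with *hereditary* constraints [1, 7, 9], where we know only that removing students preserves feasibility.

Hereditary constraints always admit a fair and cut-off nonwasteful matching [1]. The difficulty lies in incentives. Cho et al. [4] showed that a strategyproof and fair mechanism cannot be weakly nonwasteful. Cho et al. [3, Theorem 4.2] strengthened this: such a mechanism cannot even satisfy *no vacant college*, which only forbids leaving a student unmatched when she could be added to an empty college that she finds acceptable.

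That theorem uses two students and forces one case of envy, so it leaves room for a small relaxation of fairness. The authors of [3] proposed *envy-freeness up to $k$ peers* (EF-$k$). They asked whether a strategyproof mechanism can combine EF-$k$, for a fixed $k$, with a property such as weak nonwastefulness.

Later work has studied related relaxations. Takeshima et al. [14] bound the envy among acquaintances under maximum quotas. Wakasugi et al. [15] bound the envy that a student *receives* (ER-$k$) and determine exactly when this is compatible with a relaxation of nonwastefulness. Their characterization concerns the existence of matchings, without incentive requirements. To our knowledge, even EF-$1$ has not been ruled out for strategyproof and weakly nonwasteful mechanisms.

Our first goal is to settle this question. We show that strategyproofness and no vacant college can force one student to envy *all* $n-1$ others (Corollary 4.4). The constraints are simple: there are $n$ regions with two colleges each, and one further quota cuts across the regions. Under weak nonwastefulness, four colleges already force envy toward $\lfloor n/2\rfloor$ peers.

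Our second goal is to see whether another way of counting envy would help. In the Serial Dictatorship mechanism (SD), which ignores the colleges' preferences, a student can envy only those served before her. We construct a market in which every strategyproof mechanism with no vacant college produces this entire pattern with probability one (Theorem 5.3). Within this class, SD is therefore worst-case optimal for EF-$k$, for ER-$k$, for the total number of envious pairs, and for all similar measures. For expected envy per student, the optimal guarantee is exactly $(n-1)/2$.

Our third goal is to understand markets with few colleges. We give a strategyproof and Pareto efficient mechanism that is EF-$(n-\lceil (n+m)/2m\rceil)$, and show that its saving relative to $n$ is optimal up to a constant factor (Theorem 6.3).

Several of our ingredients come from earlier work. Shortening and extending preference lists is the method of the two-student proof in [3]. Regional quotas combined with a cap on non-rural colleges appear in an example of Kimura et al. [10]. Section 5 relies on Gibbard's random dictatorship theorem [6]. Voting problems have been embedded in allocation problems by Root and Ahn [13] and by Bade and Root [2], in the study of group strategyproof and Pareto efficient mechanisms; we assume neither property. Dictatorships whose order depends on earlier choices are classical [12], and the choice of a serial order to reduce envy is studied in [3, 8].

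## 2 Model

We use the model of [3], extended to lotteries. An *environment* $(S,C,X,\succ_C,F)$ has the following components.

- $S$ is a set of $n$ students, and $C$ is a set of $m$ colleges.
- $X\subseteq S\times C$ is the set of available contracts. All our lower bounds use $X=S\times C$.
- Each college $c$ has a strict order $\succ_c$ on the students $s$ with $(s,c)\in X$.
- $F\subseteq\mathbf Z_+^C$ is a finite set of feasible vectors.

Each student $s$ submits a *list* $R_s$ of her acceptable colleges, best first, among those available to her. She prefers listed colleges to being unmatched, and being unmatched to all other colleges. (If a mechanism also reads the order of unacceptable colleges, fix that order arbitrarily.) A *market* is an environment together with a profile $R=(R_s)_{s\in S}$.

A *matching* $Y$ gives each student $s$ either a listed college $Y_s$ or nothing, written $Y_s=\emptyset$. Let $\nu(Y)$ be the vector counting the students at each college, and let $e_c$ be the unit vector of $c$. The matching is *feasible* if $\nu(Y)\in F$.

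**Definition 2.1 (heredity).** $F$ is *hereditary* if $0\in F$, and $\nu'\in F$ for every integer vector $\nu'$ with $0\le\nu'\le\nu$ for some $\nu\in F$.

All constraints in this paper are hereditary.

**Definition 2.2 (justified envy, EF-$k$, ER-$k$).** Student $s$ has *justified envy* toward $s'$ if $s'$ holds a college $c$ that $s$ prefers to $Y_s$, and $s\succ_c s'$. The *envy graph* $G(Y)$ has an arc from $s$ to $s'$ for each such pair. A matching is *EF-$k$* if all out-degrees of $G(Y)$ are at most $k$, and *ER-$k$* if all in-degrees are at most $k$.

From now on, "envy" means justified envy. Fairness is EF-$0$, and every matching is EF-$(n-1)$.

**Definition 2.3 (efficiency).** A feasible matching $Y$

- is *Pareto efficient* if no feasible matching makes some student better off and none worse off;
- is *weakly nonwasteful* if no student $s$ prefers to $Y_s$ a college $c$ with $\nu(Y)+e_c\in F$;
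- satisfies *no vacant college* (NVC) if no unmatched student lists an empty college $c$ with $\nu(Y)+e_c\in F$.

Each property implies the next. Nonwastefulness and cut-off nonwastefulness lie between the first two [3, Section 2], which is all we need to know about them.

A *mechanism* for an environment maps each profile $R$ to a lottery over feasible matchings. We write $\Pr_R$ for this lottery. The mechanism may be tailored to the environment. It satisfies a property of matchings if that property holds with probability one at every profile.

A *prefix* of a list is the set of its first $t$ entries, for some $t\ge0$.

**Definition 2.4 (strategyproofness).** A mechanism is *strategyproof* if, for every profile $R$, student $s$, list $R'_s$, and prefix $P$ of $R_s$,
$$\Pr\nolimits_R[Y_s\in P]\ \ge\ \Pr\nolimits_{(R'_s,R_{-s})}[Y_s\in P].$$

This is the standard stochastic dominance condition, and for deterministic mechanisms it agrees with the definition in [3]. Applying it in both directions gives the following fact.

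> **Prefix invariance.** If $P$ is a prefix of both $R_s$ and $R'_s$, then replacing $R_s$ by $R'_s$ does not change $\Pr[Y_s\in P]$.

We also use a simple restriction principle. If some students always submit empty lists, or some colleges are never listed, a mechanism induces one for the smaller environment. The induced mechanism inherits strategyproofness, EF-$k$, weak nonwastefulness, and NVC.

## 3 Existing mechanisms

SD [7] serves the students in a given order. Each receives the best college on her list that can feasibly be added to the current matching, if there is one. Random Serial Dictatorship (RSD) draws the order uniformly at random. Both are strategyproof, since a student cannot influence the options available at her turn. The following properties are known [3, 7]; we include the short argument.

**Proposition 3.1.** *For every order, the outcome of SD is Pareto efficient, and each student can envy only students served before her.*

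*Proof.* Suppose a feasible matching Pareto dominates the outcome, and consider the first student whose assignment differs. By heredity, her better college was available at her turn, a contradiction. Also by heredity, a college taken by a later student could have been added at every earlier turn. Thus no earlier student prefers it to her own assignment. ∎

We also need a result on voting. A *decision scheme* maps each profile of strict rankings of a finite set of alternatives to a lottery over that set. It is strategyproof if no voter can raise, by misreporting, the probability of any prefix of her true ranking.

**Theorem 3.2 (Gibbard [6]).** *Consider a strategyproof decision scheme with at least three alternatives. Suppose it gives probability zero to $A'$ whenever all voters prefer some alternative $A$ to $A'$. Then there are fixed weights $w_s\ge0$, summing to one, such that at every profile the probability of each alternative is the total weight of the voters who rank it first.*

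## 4 Existence of EF-$k$ and strategyproof mechanism

For an efficiency property $\mathcal P$, let $k_{\mathcal P}(n,m)$ be the smallest $k$ such that every hereditary environment with $n$ students and $m$ colleges has a strategyproof mechanism satisfying EF-$k$ and $\mathcal P$. Our lower bounds on this number allow randomization, and our upper bounds use deterministic mechanisms.

**Table 1.** The value of $k_{\mathcal P}(n,m)$ for $n\ge2$ and $m\ge4$, where $\ell=\min\{n,m\}$.

| $\mathcal P$ | known from [3] | $m\ge2n$ (Cor. 4.4) | all $m$ (Thm. 6.3) |
|---|---|---|---|
| Pareto efficiency, nonwastefulness | $n-1$ if $m\ge n$ | $n-1$ | $n-\Theta(1+n/m)$ |
| cut-off or weak nonwastefulness | at least $1$ | $n-1$ | $n-\Theta(1+n/m)$ |
| no vacant college | at least $1$ | $n-1$ | $\ell-O(\sqrt\ell)$ |

We begin with what is known.

- Strategyproofness, fairness, and NVC are incompatible [3, Theorem 4.2].
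- Nonwastefulness and EF-$(n-2)$ are incompatible even without incentives [3, Section 5]. No such argument can work for cut-off nonwastefulness or weaker properties, since fair matchings with these properties always exist [1].
- Strategyproofness, EF-$k$, and NVC are compatible if one seat can be reserved simultaneously at every college that can admit a student [3, Section 6.2].

Two questions remain.

1. Can the assumption on reserved seats be removed for some $k<n-1$?
2. Are strategyproofness and weak nonwastefulness compatible with EF-$k$ for some fixed $k$?

Both answers are negative. We first show that weak efficiency properties, combined with strategyproofness, force a mechanism to grant compatible first choices.

**Lemma 4.1.** *Consider a strategyproof mechanism and a profile of nonempty lists whose first choices form a feasible matching. Suppose either that the mechanism is weakly nonwasteful, or that it satisfies NVC and the first choices are distinct. Then every student receives her first choice with probability one.*

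*Proof.* We use induction on the number of lists with more than one entry. A student with such a list could delete everything after her first choice. By the induction hypothesis, she would then receive it with probability one. By prefix invariance, she also does so at the given profile.

Every other student lists only her first choice. Hence, with probability one, each student has her first choice or is unmatched; this also holds in the base case. By heredity, an unmatched student could feasibly be added to her first choice. That college is empty if the first choices are distinct. Under either hypothesis, therefore, nobody is unmatched. ∎

**Example 4.2.** Let $2\le r\le n$. Partition the students into nonempty groups $S_1,\dots,S_r$, each of size at most $\lceil n/r\rceil$. There are $r$ disjoint regions. Region $g$ consists of a rural college $y_g$ and the urban colleges $x_s$ for $s\in S_g$. We use two versions.

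- In version (a), all $x_s$ are distinct, so $m=n+r$.
- In version (b), all students in a group have the same $x_s$, so $m=2r$.

A matching is feasible if each region $g$ has at most $|S_g|$ students and the urban colleges together have at most $n-1$ students. Every college in region $g$ ranks the members of $S_g$ below all other students.

**Theorem 4.3.** *Consider a strategyproof mechanism that satisfies NVC in version (a), or weak nonwastefulness in version (b). There are a profile and a student who, with probability at least $1/n$, envies at least $n-\lceil n/r\rceil$ students.*

*Proof.* Let $R$ be the profile in which every $s\in S_g$ lists $(x_s,y_g)$. Because of the urban quota, some student misses her first choice in every feasible matching. Hence there is a student $i$ with
$$\Pr\nolimits_R[Y_i\ne x_i]\ge 1/n.$$
Obtain $R'$ by changing the list of $i$ to $x_i$ followed by all colleges outside her region. By prefix invariance, $\Pr_{R'}[Y_i\ne x_i]\ge1/n$.

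We claim that at $R'$, every student $j\ne i$ is matched with probability one. Let $j\in S_g$, and suppose she changes her list to $(y_g)$. The first choices then put exactly $|S_h|$ students in each region $h$, and $n-1$ students in urban colleges. They are therefore feasible, and in version (a) they are distinct. By Lemma 4.1, $j$ receives $y_g$ with probability one. Strategyproofness, applied to the prefix $\{x_j,y_g\}$, proves the claim.

Thus, at $R'$, every region other than that of $i$ is filled to its quota by its own group. So $i$ is unmatched whenever she does not receive $x_i$. In that event, consider any student outside her group. That student holds a college that $i$ lists and that ranks $i$ higher. Hence $i$ envies all students outside her group. ∎

Taking $r=n$ in version (a) and $r=2$ in version (b) answers both questions.

**Corollary 4.4.** *Let $n\ge2$.*

1. *There is a hereditary environment with $2n$ colleges in which no strategyproof mechanism satisfies NVC and EF-$k$ for any $k<n-1$.*
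2. *There is a hereditary environment with four colleges in which no strategyproof mechanism satisfies weak nonwastefulness and EF-$k$ for any $k<\lfloor n/2\rfloor$.*

Theorem 4.2 of [3] is the deterministic case $n=2$ of the first statement.

## 5 Other fairness concepts: the envy graph

Theorem 4.3 finds just one envious student, and a lottery may make her envy unlikely. One might therefore hope to do better by counting envy differently or by taking expectations. We now determine the optimal guarantees for such measures.

The plan is to force the mechanism to select a first student, with probabilities that do not depend on the rest of the lists, and then to repeat the argument on the remaining students. The obstacle is that a student might change the assignments of others without changing her own. We overcome it with an outcome $D$ that every student ranks second and that is given to all students or to none.

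A set of colleges is *feasible* if placing one student at each of them is feasible. Two distinct colleges *conflict* if they do not form a feasible set.

**Definition 5.1 (selector).** Let $|S|\ge2$ and $X=S\times C$. A *selector* consists of distinct colleges $c_s,d_s$ for $s\in S$, and $b_{s,j}$ for distinct $s,j\in S$. They are divided into the *blocks*
$$D=\{d_s:s\in S\},\qquad B_j=\{c_j\}\cup\{b_{s,j}:s\ne j\}\quad(j\in S).$$
We require that:

1. every block is feasible;
2. colleges in different blocks conflict;
3. every college in $D$ conflicts with every college in $C\setminus D$.

The environment may contain other colleges as well.

**Lemma 5.2.** *Suppose an environment has a selector, and consider a strategyproof mechanism satisfying NVC. There are weights $w_j\ge0$, summing to one, with the following property. If the list of every student $s$ begins with $c_s,d_s$ and contains no other college of $D$, then*
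$$\Pr[Y_j=c_j]=w_j\qquad\text{for all }j\in S.$$
*At every such profile, exactly one student receives her first choice, with probability one.*

*Proof.* **Step 1: a voting problem.** Give student $s$ one designated college in each block: $d_s$ in $D$, $c_s$ in $B_s$, and $b_{s,j}$ in $B_j$ for $j\ne s$. In a *voting profile*, each student lists exactly her designated colleges, in any order. Her list is then a ranking of the $|S|+1\ge3$ blocks.

At a voting profile, NVC makes the matching nonempty. By condition 2, it uses a single block. If a student were unmatched, her designated college in that block would be empty, and by condition 1 she could be added to it. So NVC implies that everyone receives her designated college in the same block. The mechanism thus defines a strategyproof decision scheme on the blocks.

Suppose everyone prefers block $A$ to block $A'$. Move $A$ to the top of each ranking, one student at a time. A move changes neither the set of blocks strictly above $A'$ nor the set weakly above it. By prefix invariance for the student who moves, the probability of $A'$ is unchanged. After all moves, Lemma 4.1 gives $A$ probability one. Hence $A'$ had probability zero.

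Theorem 3.2 now applies. Let $(w_j)$ be its weights.

**Step 2: the probability of $D$.** Call a profile *regular* if every student $s$ lists $d_s$ and no other college of $D$. Voting profiles are regular.

At a regular profile, suppose some student is assigned to $D$. By condition 3, every matched student $s$ holds $d_s$. By condition 1 and NVC, nobody is unmatched. The events $\{Y_s=d_s\}$ therefore coincide for all $s$. Write $\delta(R)$ for their common probability.

Now let one student $s$ change the part of her list after $d_s$, keeping the profile regular. Prefix invariance shows that $\Pr[Y_s=d_s]$ is unchanged, so $\delta$ is unchanged. Making such changes one student at a time, we see that $\delta$ does not depend on what any student $s$ lists after $d_s$.

**Step 3: first choices.** Let $R$ be a profile as in the statement. For every $s$, replace the entries after $d_s$ by her remaining designated colleges. This gives a voting profile in which nobody ranks $D$ first. Steps 1 and 2 yield $\delta(R)=0$.

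Let $R^j$ be obtained from $R$ by swapping the first two entries of student $j$. The same replacement gives a voting profile in which only $j$ ranks $D$ first. Thus $\delta(R^j)=w_j$. By strategyproofness,
$$\Pr\nolimits_R[Y_j=c_j]=\Pr\nolimits_R[Y_j\in\{c_j,d_j\}]\ \ge\ \Pr\nolimits_{R^j}[Y_j\in\{c_j,d_j\}]\ \ge\ w_j .$$
The events $\{Y_j=c_j\}$ are disjoint by condition 2, and the weights sum to one. Hence all these inequalities are equalities. ∎

Let $T_n$ be the transitive tournament on $n$ vertices. An envy graph contains a copy of $T_n$ exactly when the students can be ordered so that each envies all her predecessors.

**Theorem 5.3.** *For every $n\ge2$, there is a market with $n$ students, fewer than $2e\cdot n!$ colleges, and hereditary constraints with the following property. For every strategyproof mechanism satisfying NVC in its environment, the envy graph in this market contains a copy of $T_n$ with probability one.*

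*Proof.* **Construction.** For each set $A$ of students, we recursively define colleges $C(A)$, feasible sets, and a profile $L(A)$. Every college has one seat. For $A=\emptyset$, there are no colleges and the empty set is feasible.

For $A\ne\emptyset$, the set $C(A)$ consists of new colleges $c_s,d_s$ for $s\in A$, together with a separate copy $C_j$ of $C(A\setminus\{j\})$ for each $j\in A$. A set is feasible if it is contained in

- $D=\{d_s:s\in A\}$, or
- $\{c_j\}\cup K$, for some $j\in A$ and some feasible set $K$ of the copy $C_j$.

These constraints are hereditary.

The list $L_s(A)$ begins with $c_s,d_s$. It continues through the students $j\in A\setminus\{s\}$ in a fixed order. For each $j$, it lists $c_j$ and then the copy of $L_s(A\setminus\{j\})$ in $C_j$. We call this copy her *$j$-segment*.

At every depth of the recursion, we call $s$ the *owner* of $c_s$. An owned college ranks its owner last among all $n$ students. All other aspects of the colleges' preferences are arbitrary.

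Our market is the one for $A=S$. The number $m_a$ of colleges for $a$ students satisfies $m_0=0$ and $m_a=2a+a\,m_{a-1}$. Thus $m_n=2\,n!\sum_{t=0}^{n-1}1/t!<2e\cdot n!$.

We prove the following claim by induction on $|A|$.

> For any strategyproof mechanism satisfying NVC with students $A$ and colleges $C(A)$, the following holds at $L(A)$ with probability one. Every student receives a college that she owns, and the students can be ordered so that each prefers the colleges of all her predecessors to her own.

Since owners are ranked last, the claim implies the theorem. For $|A|=1$, it follows from Lemma 4.1.

**Selecting the first student.** Let $|A|\ge2$. Take $b_{s,j}$ to be the college $d_s$ at the top level of the copy $C_j$. This gives a selector: each block is feasible, and every feasible set lies in one of the disjoint sets $D$ and $\{c_j\}\cup C_j$. Let $(w_j)$ be the weights from Lemma 5.2, and fix $j$ with $w_j>0$.

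Let $Q=(Q_s)_{s\in A\setminus\{j\}}$ be any profile of lists over $C_j$. Form $R[Q]$ from $L(A)$ by replacing the $j$-segment of each $s\ne j$ with $Q_s$. Lemma 5.2 applies to $R[Q]$. Hence the event $E_j=\{Y_j=c_j\}$ has probability $w_j$ for every $Q$. Moreover, the following hold with probability one.

- (a) If $E_j$ fails, some other student $h$ holds $c_h$, so all colleges in $C_j$ are empty.
- (b) If $E_j$ occurs, every other student is unmatched or assigned within $C_j$, and the occupied part of $C_j$ is feasible in that copy.

**The remaining students.** Let $\psi(Q)$ be the distribution of the assignment of $A\setminus\{j\}$ at $R[Q]$, conditional on $E_j$. By (b), $\psi$ is a mechanism for the copy $C_j$. It satisfies NVC, because every feasible set of the copy remains feasible when $c_j$ is added. A violation by $\psi$ would therefore be a violation by the original mechanism.

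To check strategyproofness, fix $s\ne j$ and $Q_{-s}$. Let $H$ be the set of colleges that precede her $j$-segment; it is disjoint from $C_j$. By prefix invariance, the probability $p$ that she receives a college in $H$ does not depend on that segment. By (a), for every list $Q'_s$ and every $P\subseteq C_j$,
$$\Pr\nolimits_{R[Q'_s,Q_{-s}]}[Y_s\in H\cup P]=p+w_j\Pr\nolimits_{\psi(Q'_s,Q_{-s})}[Y_s\in P].$$
If $P$ is a prefix of $Q_s$, then $H\cup P$ is a prefix of her list in $R[Q]$. The left side is then maximized by $Q'_s=Q_s$. Since $p$ is fixed and $w_j>0$, it follows that $\psi$ is strategyproof.

Apply the induction hypothesis to $\psi$ at $Q=L(A\setminus\{j\})$, for which $R[Q]=L(A)$. Conditional on $E_j$, the other students receive colleges that they own in $C_j$, and they can be ordered as claimed. Each of them lists $c_j$ before her $j$-segment. Placing $j$ first therefore gives the required order on $A$. The events $E_j$ with $w_j>0$ have total probability one, which completes the induction. ∎

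The separate copies $C_j$ are needed only for conditioning on a random first student. Without that step, polynomially many colleges suffice.

**Theorem 5.4.** *For every $n\ge2$, there are markets with $n$ students and hereditary constraints as follows.*

1. *In a market with $n^2(n+1)$ colleges, every deterministic strategyproof mechanism satisfying NVC produces an envy graph containing a copy of $T_n$.*
2. *In a market with $n(n+1)$ colleges, every strategyproof mechanism satisfying NVC leaves some student envied by all others, with probability one.*

*Proof.* For each *level* $t=1,\dots,n$, create $n(n+1)$ single-seat colleges $c^t_s,d^t_s,b^t_{s,j}$, divided into blocks as in Definition 5.1. A set is feasible if it is contained in
$$\{c^1_{h_1},\dots,c^{t-1}_{h_{t-1}}\}\cup B$$
for some $t$, some students $h_1,\dots,h_{t-1}$, and some block $B$ of level $t$. College $c^t_j$ ranks $j$ last. The list of $s$ has $n$ consecutive segments. Segment $t$ consists of $c^t_s,d^t_s$, followed by all $c^t_j$ with $j\ne s$.

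For the second statement, keep only level 1, which is a selector. By Lemma 5.2, some student $j$ receives $c^1_j$ with probability one. Every other listed college conflicts with $c^1_j$. All other students are therefore unmatched, and they envy $j$.

For the first statement, let $\varphi_1$ be the given mechanism. We construct students $j_1,j_2,\dots$ and mechanisms $\varphi_2,\varphi_3,\dots$ with the following invariant. The mechanism $\varphi_t$ is deterministic, strategyproof, and satisfies NVC for the students $A_t=S\setminus\{j_1,\dots,j_{t-1}\}$ and the levels $t,\dots,n$. When these students submit their segments $t,\dots,n$, it assigns them as $\varphi_1$ does in our market.

Let $t<n$. Discard the colleges $d^t_s$ with $s\notin A_t$, which occur in none of the lists used below. The level-$t$ colleges whose student indices all lie in $A_t$ now form a selector. Since $\varphi_t$ is deterministic, Lemma 5.2 gives weight one to some student $j_t$.

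For a profile $Q$ of lists of $A_{t+1}$ over the later levels, run $\varphi_t$ as follows. Student $j_t$ submits her segments $t,\dots,n$, and each other student $s$ submits her segment $t$ followed by $Q_s$. Let $\varphi_{t+1}(Q)$ be the resulting assignment of $A_{t+1}$.

For every $Q$, student $j_t$ receives $c^t_{j_t}$. Hence nobody else receives a college of her segment $t$, and $\varphi_{t+1}$ inherits strategyproofness. A set $K$ of later-level colleges is feasible exactly when $K\cup\{c^t_{j_t}\}$ is feasible, so $\varphi_{t+1}$ also inherits NVC. The invariant is preserved.

At level $n$, Lemma 4.1 assigns the last student $j_n$ to $c^n_{j_n}$. Thus $\varphi_1$ assigns each $j_t$ to $c^t_{j_t}$. For $u>t$, student $j_u$ prefers $c^t_{j_t}$ to her own college and ranks above $j_t$ there. ∎

Call a real-valued function $\lambda$ on envy graphs a *monotone anonymous measure* if adding arcs never decreases it and renaming students does not change it.

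**Corollary 5.5.** *Fix $n\ge2$. Consider strategyproof mechanisms satisfying NVC, and take the worst case over all hereditary markets with $n$ students and any number of colleges.*

1. *For every monotone anonymous measure $\lambda$, the smallest worst-case value of $\mathbf E[\lambda(G(Y))]$ is $\lambda(T_n)$. SD attains it.*
2. *The smallest worst-case value of $\max_s\mathbf E[\text{number of students envied by }s]$ is $(n-1)/2$. RSD attains it.*

*Proof.* Theorem 5.3 gives the lower bound in the first statement. By Proposition 3.1, the envy graph of SD is a subgraph of a copy of $T_n$, which gives the upper bound.

In the market of Theorem 5.3, the out-degrees sum to at least $\binom n2$ with probability one. Some student therefore has expected out-degree at least $(n-1)/2$. Under RSD, each student has $(n-1)/2$ predecessors in expectation and envies nobody else. ∎

In particular, the optimal guarantee is $\binom n2$ for the number of envious pairs, and $n-1$ for the number of envious students.

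We also obtain the strategyproof counterpart of the characterization in [15]. For $0\le a,b\le n-1$, that paper shows that ER-$a$ is always compatible with its efficiency property NW-$b$ exactly when $a\ge b$. Every NW-$b$ implies cut-off nonwastefulness, and hence NVC. By Theorem 5.4, adding strategyproofness rules out every pair with $a<n-1$.

## 6 New mechanisms

We now show how a small number of colleges can be exploited. Both mechanisms in this section are deterministic and work under all hereditary constraints.

### 6.1 Pareto efficient mechanism

In SD, only students near the end of the order can envy almost everyone. We therefore choose these students after observing the early choices. We put last the students who rank lowest at a college that has already been chosen many times.

Set $q=\lfloor (n+m-1)/(2m)\rfloor$. If $q=0$, run SD in any fixed order. Otherwise, extend the order of each college to all students by putting those without a contract at the bottom. Let $Z_c$ be the $q$ lowest students in the order of $c$, and let $Z=\bigcup_c Z_c$.

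**Mechanism 1 (two-phase SD).**

1. Serve the students in $S\setminus Z$ by SD, in a fixed order.
2. Choose the first college $c^*$, in a fixed order, such that at least $q$ of these students are either assigned to $c^*$ or unmatched.
3. Continue SD with $Z\setminus Z_{c^*}$ and then with $Z_{c^*}$, each in a fixed order.

**Theorem 6.1.** *Mechanism 1 is strategyproof, Pareto efficient, and EF-$k$ for $k=n-\lceil (n+m)/(2m)\rceil$.*

*Proof.* The stated value equals $n-1-q$, so the case $q=0$ is immediate. Let $q\ge1$. Since $2mq\le n+m-1$,
$$|S\setminus Z|\ge n-mq\ge m(q-1)+1.$$
Count each student of the first phase toward her college, and count unmatched students toward one fixed college. By the pigeonhole principle, $c^*$ exists.

The report of a student affects neither who is served before her nor what they receive. She obtains her best available option, so the mechanism is strategyproof. At every profile, its outcome is that of SD for some order. Proposition 3.1 therefore applies and gives Pareto efficiency.

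A student outside $Z_{c^*}$ has at most $n-q-1$ predecessors, so she envies at most that many students. Now let $s\in Z_{c^*}$, and consider $q$ students counted in Step 2. Each is unmatched or holds $c^*$. In the latter case she lies outside $Z_{c^*}$ and so ranks above $s$ there. Thus $s$ envies none of these $q$ students. ∎

In particular, EF-$(n-2)$ is attainable whenever $m<n$. The $2n$ colleges in Corollary 4.4 are thus within a factor of two of the minimum needed.

### 6.2 EF-$m$ mechanism

If only NVC is required, a simple modification of SD gives a bound that does not depend on $n$.

**Proposition 6.2.** *SD run with the feasible vectors $F\cap\{0,1\}^C$ is strategyproof, is EF-$m$, and satisfies NVC with respect to $F$.*

*Proof.* SD is strategyproof. At most $m$ students are matched, so EF-$m$ holds. Suppose an unmatched student lists an empty college $c$ with $\nu(Y)+e_c\in F$. This vector also lies in $\{0,1\}^C$. By heredity, $c$ was available at her turn, a contradiction. ∎

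Combining these mechanisms with Theorem 4.3 completes Table 1.

**Theorem 6.3.** *Let $n\ge2$, $m\ge4$, and $\ell=\min\{n,m\}$. Then*
$$\ell-2\lceil\sqrt\ell\,\rceil+1\ \le\ k_{\mathrm{NVC}}(n,m)\ \le\ \min\{n-1,m\}.$$
*For every property $\mathcal P$ that follows from Pareto efficiency and implies weak nonwastefulness,*
$$n-\left\lceil\frac{n}{\lfloor m/2\rfloor}\right\rceil\ \le\ k_{\mathcal P}(n,m)\ \le\ n-\left\lceil\frac{n+m}{2m}\right\rceil .$$
*If $m\ge2n$, then $k_{\mathrm{NVC}}(n,m)=k_{\mathcal P}(n,m)=n-1$.*

*Proof.* The upper bounds follow from Proposition 6.2 and Theorem 6.1. By the restriction principle, lower bounds persist when students or colleges are added.

For NVC, set $r=\lceil\sqrt\ell\,\rceil\ge2$. If $\ell<2r$, the claimed lower bound is at most zero. Otherwise, use version (a) of Example 4.2 with $\ell-r\ge r$ students and $r$ regions, which has $\ell$ colleges. Theorem 4.3 gives the lower bound
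$$\ell-r-\left\lceil\frac{\ell-r}{r}\right\rceil=\ell-r-\left\lceil\frac{\ell}{r}\right\rceil+1\ \ge\ \ell-2r+1 .$$

For $\mathcal P$, apply Theorem 4.3 to version (b) with $r=\min\{n,\lfloor m/2\rfloor\}$. The last statement follows from Corollary 4.4. ∎

## 7 Conclusions and future works

Under general hereditary constraints, strategyproofness and no vacant college force as much justified envy in the worst case as serial dictatorship creates. This holds for every monotone anonymous measure of the envy graph, even with randomization. Since SD is Pareto efficient, weakening Pareto efficiency all the way to no vacant college brings no gain in worst-case fairness when the number of colleges is unrestricted. With a fixed number $m\ge4$ of colleges, the properties separate: no vacant college permits bounded envy, whereas weak nonwastefulness forces envy linear in $n$.

Three quantitative questions remain open. Can the market in Theorem 5.3 be made polynomial in size for randomized mechanisms? Is the square-root term in the bound on $k_{\mathrm{NVC}}$ necessary? What is the exact value of $k_{\mathcal P}(n,m)$ for weak nonwastefulness when $m<2n$?
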